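\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tbar}{\bar t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}

\title{Average mixing of monotone Markov chains\\ and sampling at the cost of the relaxation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

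\begin{document}

\maketitle

\begin{abstract}
Converting a spectral gap into a mixing time costs a factor $\ln(1/\pi_{\min})$, which for a spin system is typically proportional to the number of sites. The known spectral bounds on the $\pi$-weighted, or average, mixing time pay a factor of the same order. We show that monotone chains do not have to pay it. For a monotone chain on a finite poset of height $H$ whose stationary distribution has positive correlations, the $\pi$-weighted total variation distance is at most eight times the autocovariance of the height. The average mixing time is therefore at most $\lceil\trel\ln(2H^2/\eps)\rceil$. This covers the Glauber dynamics of every monotone spin system, on any graph and at any temperature, with no log-Sobolev inequality. The bound fails from the worst starting state and for R\'enyi divergences of order greater than one. We then remove the need for a typical starting state. The least fixed point of a random block of Glauber updates can be computed with about as much work as simulating the block, and we bound the distance from its law to $\pi$ by average mixing quantities. When a spectral gap holds along one monotone path of external fields or pinnings, this produces a sample from scratch at the cost of logarithmically many relaxation times, even in systems where the dynamics itself needs linearly many.
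\end{abstract}

\section{Introduction}

How much does the spectral gap of a Markov chain say about the time it takes to forget a typical starting state? Let $P$ be a transition matrix on a finite set $\X$ with stationary distribution $\pi$ and relaxation time $\trel$, and let $\Pi$ be the matrix whose rows all equal $\pi$. The memory that remains after $t$ steps is measured by
$$\TV(P^t,\Pi):=\frac12\sum_{x,y\in\X}\pi(x)\left|P^t(x,y)-\pi(y)\right|,$$
and the first time at which it is at most $\eps$ is the average mixing time $\tbar^{(\TV)}(\eps,P)$; see \citet{MS23}, \citet{WC23} and \citet{WA24}. This is the spacing at which the states of a stationary run can be treated as independent samples.

\citet{WC23} introduced the corresponding mixing times for $\alpha$-divergences and R\'enyi divergences. For reversible chains they proved upper bounds of the form
\begin{equation}\label{eq:old}
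\trel\left(\ln\frac{1}{\pi_{\min}}+\ln\frac1\eps+O_\alpha(1)\right),
\end{equation}
and they showed that average and worst-case mixing times are comparable once $\eps$ is smaller than a power of $\pi_{\min}$. At a fixed precision, the term $\ln(1/\pi_{\min})$ dominates. On the $n$-dimensional hypercube, \eqref{eq:old} has order $n^2$, whereas the true order is $n\ln n$. In total variation, \citet[Lemma 2.2]{WA24} replace $\ln(1/\pi_{\min})$ by the R\'enyi entropy of $\pi$ of order $1/2$, which is still linear in $n$. Random walks on expanders show that such a factor cannot be removed in general. The usual way around it is to prove a log-Sobolev inequality or one of its variants \citep{DS96}, which is a strictly stronger property than a spectral gap.

Our first result is that \textbf{for monotone chains, the spectral gap alone bounds the average mixing time with a loss that is only logarithmic in the height of the state space}. This comes from a two-sided comparison between $\TV(P^t,\Pi)$ and the autocovariance of a single observable.

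\begin{theorem}[Informal presentation of Theorems \ref{thm:main} and \ref{thm:spectral}]\label{thm:inf1}
Let $P$ be a monotone chain on a finite poset, and suppose that $\pi$ has positive correlations. The latter is automatic if $P$ is irreducible and moves only between comparable states. Let $h:\X\to\{0,\dots,H\}$ be strictly increasing, and let $C(t)=\Cov(h(X_0),h(X_t))$ for the stationary chain $(X_t)$. Then
$$\frac{2}{H^2}\,C(t)\le \TV(P^t,\Pi)\le 8\,C(t),
\qquad
\tbar^{(\TV)}(\eps,P)\le\left\lceil \trel\ln\frac{2H^2}{\eps}\right\rceil .$$
If each step changes $h$ by at most one, then $\tbar^{(\TV)}(\eps,P)\le\lceil\trel\ln(4\trel/\eps)\rceil$.
\end{theorem}

Reversibility is not required. We point out the following consequences and complements.
\begin{itemize}
\item \emph{Spin systems} (Theorem \ref{thm:spin}). For the Glauber dynamics of any monotone spin system on $n$ sites, the factor of order $n$ in \eqref{eq:old} becomes $O(\ln n)$. Examples are the ferromagnetic Ising model with arbitrary external fields, the random-cluster model with $q\ge1$, and the hard-core model on a bipartite graph. If $\trel=O(n)$ and the sum $v$ of the variances of the spins diverges, the average mixing time has order exactly $n\ln v$.

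\item \emph{Other divergences} (Theorem \ref{thm:spectral}). Similar bounds hold for the Kullback--Leibler divergence and for R\'enyi divergences of order $\alpha<1$.

\item \emph{Optimality} (Examples \ref{ex:expander}--\ref{ex:paths}). The precise form of the bound has leading term $\trel\ln\Var_\pi(h)$, and its constant $1$ is attained. No bound of this type holds for any R\'enyi order $\alpha>1$, or from the worst starting state, or without positive correlations.
\end{itemize}

A bound from a typical state does not say how to find such a state. Our second result is that \textbf{for monotone spin systems, average mixing also controls the cost of producing the first sample}. Draw the randomness for $2T$ Glauber updates. These updates compose to an increasing map $F$ of $\{0,1\}^n$ into itself, and we output its least fixed point.

\begin{theorem}[Informal presentation of Theorem \ref{thm:sampler} and Corollary \ref{cor:paths}]\label{thm:inf2}
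Consider a monotone spin system of bounded degree in which the all-zero state $\mathbf 0$ has positive probability. The least fixed point of $F$ can be computed in time $O(n+T)$. Its law is within $\eps$ of $\pi$ in total variation in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The $\pi$-weighted $\chi^2$-divergence between $P^T$ and $\Pi$ is at most $\eps$.
\item Each system obtained by adding a nonpositive uniform external field has relaxation time at most $t^*$, and $T\ge t^*\ln\big(4n^2\log_2(2/\pi(\mathbf 0))/\eps\big)$.
\end{enumerate}
\end{theorem}

In (ii), the fields can be replaced by a sequence of pinnings. Suppose that $\ln(1/\pi_{\min})$ has order $n$. Under the hypothesis of (ii), the standard bound for running the dynamics is $O(nt^*)$ updates. Annealing uses about $\sqrt n$ stages, up to logarithms \citep{SVV09}, and each stage is charged a relaxation time. Theorem \ref{thm:inf2} uses $O(t^*\ln n)$ updates. The saving is not only in the analysis: in Example \ref{ex:separation}, the sampler takes time $O(n\ln n)$ while the dynamics needs order $n^2$ steps from either extreme state.

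We now discuss the closest earlier work. \citet{PW96} showed that the coalescence time of a monotone chain exceeds its worst-case \emph{mixing} time by a factor $O(\ln H)$. Theorem \ref{thm:inf1} has the same factor with the \emph{relaxation} time, for stationary starting states. \citet{Wil04} bounded coalescence times using explicit increasing eigenfunctions, and \citet{Sal23} proved that the spectral gap of a monotone chain equals its best curvature over all metrics. The mixing bounds obtained in this way involve the ratio of the largest to the smallest distance in the metric, which can be exponential in $n$. Coalescence and autocorrelation times of the random-cluster dynamics are compared by \citet{CEGW18}. Entropy methods give optimal or nearly optimal mixing for many spin systems, under hypotheses on all conditional distributions or on families of tilts; see \citet{CLV21}, and \citet{FY25} for monotone systems. Theorem \ref{thm:inf1} uses the spectral gap of $P$ only. Its proof rests on the principle, due to \citet{Leb72} and \citet{New80}, that under positive correlations the covariances of simple observables dominate those of complicated ones. We apply this principle in the starting state, with the randomness of the updates held fixed.

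Closing a trajectory into a loop by reusing its random numbers is the circular coupling of \citet{Neal02}, whose analysis assumes that a chain from the chosen initial distribution coalesces with a stationary one within half a loop. We need no such assumption, and the chain may have to go around the loop order $n$ times. Monotonicity makes all these rounds together as cheap as one, by the propagation argument used for Horn formulas \citep{DG84}. Local revision of a stored Gibbs trajectory also appears in the dynamic sampler of \citet{FHSY21}.

Section \ref{sec:def} fixes the definitions. Section \ref{sec:prop} proves the comparison between average divergences and the autocovariance. Section \ref{sec:spectral} derives the spectral bounds and shows that they are sharp, Section \ref{sec:spin} treats spin systems, and Section \ref{sec:sampler} analyzes the sampler.

\section{Basic definitions}\label{sec:def}

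Let $\pi$ be a positive probability distribution on a finite set $\X$, and let $P$ be a transition matrix with $\pi P=\pi$. We write $\lambda_*$ for the operator norm of $P$ on the mean-zero functions in $\ell^2(\pi)$, and put $\trel:=1/(1-\lambda_*)$. For reversible $P$, this is the inverse of the absolute spectral gap. Throughout, $\eps\in(0,1)$ and $\ln_+:=\max\{\ln,0\}$.

\begin{definition}[Average divergences and mixing times; \citealp{WC23}]
Besides $\TV(P^t,\Pi)$, we consider
\begin{align*}
D_{KL}(P^t\|\Pi)&:=\sum_{x,y}\pi(x)P^t(x,y)\ln\frac{P^t(x,y)}{\pi(y)},\\
R_\alpha(P^t\|\Pi)&:=\frac1{\alpha-1}\ln\sum_{x,y}\pi(x)P^t(x,y)^\alpha\pi(y)^{1-\alpha},\qquad \alpha\in(0,1)\cup(1,\infty).
\end{align*}
The times $\tbar^{(\TV)}(\eps,P)$, $\tbar^{(KL)}(\eps,P)$ and $\tbar^{(R_\alpha)}(\eps,P)$ are the least integers $t\ge0$ at which the respective divergences are at most $\eps$.
\end{definition}

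Each of these divergences compares the law of a stationary pair $(X_0,X_t)$ with $\pi\otimes\pi$. In particular, $D_{KL}(P^t\|\Pi)$ is the mutual information $I(X_0;X_t)$. We also write $\chi^2(P^t\|\Pi):=e^{R_2(P^t\|\Pi)}-1$.

From now on $\X$ carries a partial order. A function or map is called increasing if it preserves $\le$.

\begin{definition}[Height function and association]
A height function is a map $h:\X\to\{0,1,\dots,H\}$, with $H\ge1$, such that $h(x)<h(y)$ whenever $x<y$. A distribution $\mu$ on a poset is associated, or has positive correlations, if $\Cov_\mu(f,g)\ge0$ for all bounded increasing real functions $f,g$.
\end{definition}

If every totally ordered subset of $\X$ has at most $H+1$ elements, a height function exists: let $h(x)$ be the largest $j$ for which there are $x_0<\dots<x_j=x$. We use three elementary facts from \citet{EPW67}. Every distribution on the real line is associated, products of associated distributions are associated, and the image of an associated distribution under an increasing map is associated.

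\begin{definition}[Monotone chain]\label{def:monotone}
The chain $P$ is monotone if there is a random increasing map $\phi:\X\to\X$ with $\PP(\phi(x)=y)=P(x,y)$ for all $x,y$. Let $\Phi_t$ be the composition of $t$ independent copies of $\phi$. Let $X_0,Y_0\sim\pi$ be independent of each other and of these maps, and put $X_t:=\Phi_t(X_0)$ and $Y_t:=\Phi_t(Y_0)$. We define
$$\delta(t):=\PP(X_t\ne Y_t),\qquad C(t):=\Cov\big(h(X_0),h(X_t)\big).$$
\end{definition}

Our main examples are spin systems. For $x\in\{0,1\}^V$, let $x^{u,a}$ be $x$ with its $u$-th coordinate set to $a$.

\begin{definition}[Monotone spin system]\label{def:spin}
Let $|V|=n\ge2$. A monotone spin system consists of a distribution $\pi$ on $\{0,1\}^V$ and increasing functions $p_u:\{0,1\}^V\to[0,1]$, $u\in V$, such that $p_u$ depends only on the coordinates in a set $N(u)\subseteq V\setminus\{u\}$ and
\begin{equation}\label{eq:balance}
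\pi(x^{u,1})\,(1-p_u(x))=\pi(x^{u,0})\,p_u(x)\qquad\text{for all }x,u.
\end{equation}
A Glauber update draws a uniform site $u$ and an independent uniform $\xi\in(0,1)$, and replaces $x_u$ by $\ind\{\xi>1-p_u(x)\}$.
\end{definition}

An update is increasing in both $x$ and $\xi$. By \eqref{eq:balance}, updating a fixed site preserves $\pi$ and maps its support into itself. For a spin system, $\X$ is this support, $P$ is the resulting chain on $\X$, and $h(x)=\sum_ux_u$. We let $\tau(\pi)\in[1,\infty]$ be the least constant $\tau\geq 1$ such that
\begin{equation}\label{eq:poincare}
\Var_\pi(f)\le\tau\sum_{u\in V}\E_\pi\Var_\pi\big(f\mid (x_w)_{w\ne u}\big)\qquad\text{for all }f.
\end{equation}
The matrix $P$ is an average of $n$ orthogonal projections. Hence $\trel=n\tau(\pi)$ if $|\X|\ge2$; in that case the restriction $\tau\ge1$ is automatic, as one sees by testing a nonconstant spin. The chain is irreducible exactly when $\tau(\pi)<\infty$.

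The last definition is needed only for the sampler.

\begin{definition}[Tilts and monotone paths]\label{def:path}
Consider a monotone spin system with $\pi(\mathbf 0)>0$. For $\theta\in[0,1]^V$, let
$$\pi^\theta(x):=\frac{\pi(x)}{Z(\theta)}\prod_{u:\,x_u=1}\theta_u,\qquad
p^\theta_u:=\frac{\theta_up_u}{1-p_u+\theta_up_u},$$
where $Z(\theta)$ is the normalizing constant and $p_u^\theta:=0$ if $\theta_u=0$. A monotone path is a sequence $\mathbf 0=\theta^0\le\theta^1\le\dots\le\theta^K=\mathbf 1$. We write
$$\pi_k:=\pi^{\theta^k},\qquad w_k:=\frac{Z(\theta^k)}{Z(\theta^{k-1})},\qquad W:=\sum_{k=1}^Kw_k.$$
\end{definition}

A value $\theta_u\in(0,1)$ is a negative external field at $u$, and $\theta_u=0$ pins that spin to zero. Substitution in \eqref{eq:balance} shows that $(\pi^\theta,p^\theta)$ is again a monotone spin system. Moreover, $\pi_0$ is the point mass at $\mathbf 0$, $\pi_K=\pi$, and
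\begin{equation}\label{eq:pathfacts}
p^\theta_u\le p_u,\qquad w_k\ge1,\qquad \pi_{k-1}(x)\le w_k\,\pi_k(x)\quad\text{for all }x.
\end{equation}

\section{Properties of $\TV(P^t,\Pi)$ for monotone chains}\label{sec:prop}

This section has three steps:
\begin{itemize}
\item Standard consequences of, and a criterion for, association: Proposition \ref{prop:assoc}.
\item A covariance bound on how far an increasing map is from being constant: Proposition \ref{prop:map}.
\item The comparison between average divergences and $C(t)$: Theorem \ref{thm:main}.
\end{itemize}
In the first proposition, (i) and (ii) are forms of the covariance domination of \citet{Leb72} and \citet{New80}, and (iii) is due to \citet{Har77}. We include the short proofs.

\begin{proposition}[Association]\label{prop:assoc}
Let $\mu$ be an associated distribution on a finite poset.
\begin{enumerate}[label=(\roman*)]
\item If $g+f$ and $g-f$ are increasing, then $\Var_\mu(f)\le\Var_\mu(g)$.
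\item If $g$ is increasing with values in $\{0,1\}$ and $h$ is a height function, then $\Var_\mu(g)\le\Cov_\mu(g,h)$.
\item If $P$ is monotone and irreducible, and $P(x,y)>0$ only for comparable $x,y$, then $\pi$ is associated.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), expand $\Cov_\mu(g+f,g-f)\ge0$.

For (ii), if $x<y$ then $h(y)-h(x)\ge1\ge g(y)-g(x)$. Thus $h-g$ is increasing, and $\Cov_\mu(g,h-g)\ge0$.

For (iii), let $f,g$ be increasing and put $f_s=e^{s(P-I)}f$ and $g_s=e^{s(P-I)}g$. These functions are increasing because $P$ preserves increasing functions. By irreducibility they converge to $\E_\pi f$ and $\E_\pi g$. Differentiating $\E_\pi(f_sg_s)$ and using $\pi P=\pi$ gives
$$\Cov_\pi(f,g)=\int_0^\infty\sum_{x,y}\pi(x)P(x,y)\big(f_s(y)-f_s(x)\big)\big(g_s(y)-g_s(x)\big)\,ds.$$
Only comparable pairs contribute, so every term is nonnegative.
\end{proof}

The next proposition is the key step. The left side of \eqref{eq:map} involves two independent starting states. The right side involves only one, and is linear in $h\circ F$. When $F$ is random, the right side can therefore be averaged exactly.

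\begin{proposition}[Increasing maps]\label{prop:map}
Let $\pi$ be associated, let $h$ be a height function, and let $F:\X\to\X$ be a deterministic increasing map. For independent $X,Y\sim\pi$,
\begin{equation}\label{eq:map}
\PP\big(F(X)\ne F(Y)\big)\le8\Cov_\pi(h\circ F,h).
\end{equation}
If $\X\subseteq\{0,1\}^V$ has the coordinatewise order and $h(x)=\sum_ux_u$, then
\begin{equation}\label{eq:mapcube}
\E\|F(X)-F(Y)\|_1\le2\Cov_\pi(h\circ F,h).
\end{equation}
\end{proposition}

\begin{proof}
We begin with \eqref{eq:mapcube}. Each coordinate $F_u$ is increasing with values in $\{0,1\}$. By Proposition \ref{prop:assoc}(ii),
$$\PP\big(F_u(X)\ne F_u(Y)\big)=2\Var_\pi(F_u)\le2\Cov_\pi(F_u,h).$$
Summing over $u$ proves \eqref{eq:mapcube}.

For \eqref{eq:map}, let $\nu$ be the law of $F(X)$, which is associated. Choose an integer median $m$ of $h$ under $\nu$, so that
$$a_+:=\nu(h>m)\le\tfrac12,\qquad a_-:=\nu(h<m)\le\tfrac12 .$$
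Write $h\circ F=\sum_{j=0}^{H-1}g_j$, where $g_j=\ind\{h\circ F>j\}$. Apply Proposition \ref{prop:assoc}(ii) to each $g_j$, and keep the terms $j=m$ and $j=m-1$. If one of these indices is out of range, the corresponding $a_\pm$ is zero. We obtain
\begin{equation}\label{eq:median}
\Cov_\pi(h\circ F,h)\ge a_+(1-a_+)+a_-(1-a_-)\ge\tfrac12(a_++a_-).
\end{equation}

It remains to show that $\nu$ cannot be spread out inside the level set $\Lambda=\{h=m\}$. Let $A,B$ partition $\Lambda$, and let $A^\uparrow$ be the set of states that are greater than or equal to some element of $A$. A state in $A^\uparrow\cap B^\uparrow$ dominates two distinct elements of $\Lambda$. It is strictly above at least one of them, so its height exceeds $m$. By association,
$$\nu(A)\nu(B)\le\nu(A^\uparrow)\nu(B^\uparrow)\le\nu(A^\uparrow\cap B^\uparrow)\le a_+.$$
Decreasing events are also positively correlated, so the same argument gives $\nu(A)\nu(B)\le a_-$. Now assign each element of $\Lambda$ to $A$ or $B$ by an independent fair coin, and take expectations:
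$$\frac14\sum_{\substack{z,z'\in\Lambda\\ z\ne z'}}\nu(z)\nu(z')\le\min\{a_+,a_-\}\le\tfrac12(a_++a_-).$$
The probability that $F(X)$ or $F(Y)$ lies outside $\Lambda$ is at most $2(a_++a_-)$. Hence $\PP(F(X)\ne F(Y))\le4(a_++a_-)$, and \eqref{eq:median} gives \eqref{eq:map}.
\end{proof}

\begin{theorem}[Average divergences and the autocovariance]\label{thm:main}
Let $P$ be monotone, let $\pi$ be associated, and let $h:\X\to\{0,\dots,H\}$ be a height function. For every $t\ge0$,
\begin{equation}\label{eq:main}
\frac{2}{H^2}\,C(t)\le\TV(P^t,\Pi)\le\delta(t)\le8\,C(t).
\end{equation}
If $\X\subseteq\{0,1\}^V$ and $h(x)=\sum_ux_u$, then
\begin{equation}\label{eq:maincube}
\delta(t)\le\E\|X_t-Y_t\|_1\le2\,C(t).
\end{equation}
Furthermore, for $0<\alpha<1$,
\begin{equation}\label{eq:otherdiv}
R_\alpha(P^t\|\Pi)\le\frac{-\ln(1-\delta(t))}{1-\alpha},\qquad
D_{KL}(P^t\|\Pi)\le\delta(t)\ln|\X|+2\sqrt{\delta(t)}.
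\end{equation}
\end{theorem}

\begin{proof}
Condition on the increasing map $\Phi_t$, which is independent of $(X_0,Y_0)$, and apply Proposition \ref{prop:map}. Covariance is linear in each argument and $\E\,h(\Phi_t(x))=P^th(x)$, so
$$\E\big[\Cov_\pi(h\circ\Phi_t,h)\big]=\Cov_\pi(P^th,h)=C(t).$$
This proves \eqref{eq:maincube} and the last inequality of \eqref{eq:main}.

The state $Y_t$ has law $\pi$ and is independent of $X_0$. Thus $(X_0,Y_t)$ has law $\pi\otimes\pi$, and it differs from $(X_0,X_t)$ with probability $\delta(t)$. This proves the middle inequality of \eqref{eq:main}.

The function $(x,y)\mapsto(h(x)-H/2)(h(y)-H/2)$ takes values in an interval of length $H^2/2$. Its expectations under the law of $(X_0,X_t)$ and under $\pi\otimes\pi$ differ by $C(t)$. This proves the first inequality.

For any distributions $\mu,\nu$ and $0<\alpha<1$, we have $\sum\mu^\alpha\nu^{1-\alpha}\ge\sum\min\{\mu,\nu\}=1-\|\mu-\nu\|_{\TV}$. The R\'enyi bound follows. Finally, write $\mathsf H$ for Shannon entropy and $\delta=\delta(t)$. The independence of $X_0$ and $Y_t$ and Fano's inequality give
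$$I(X_0;X_t)\le I(X_0;X_t,Y_t)=I(X_0;X_t\mid Y_t)\le\mathsf H(X_t\mid Y_t)\le\delta\ln|\X|+\delta\ln\frac e\delta .$$
The last term is at most $2\sqrt\delta$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} does not use a spectral gap. Expanding $h$ into indicators in \eqref{eq:main} gives
$$\TV(P^t,\Pi)\le8H^2\max_{A,B\subseteq\X}\big|\PP(X_0\in A,X_t\in B)-\pi(A)\pi(B)\big|.$$
Thus, for these chains, the $\beta$-mixing coefficient is at most $8H^2$ times the strong mixing coefficient, however large $\X$ is. The proof uses only that $\Phi_t$ is a random increasing map which preserves $\pi$ on average. It therefore applies equally in continuous time and to any fixed schedule of updates.
\end{remark}

\section{Applications}

We apply Theorem \ref{thm:main} first to mixing times and then to sampling.

\subsection{Spectral bounds on average mixing times}\label{sec:spectral}

\begin{theorem}\label{thm:spectral}
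Under the assumptions of Theorem \ref{thm:main}, suppose that $\trel<\infty$. Then, for $0<\alpha<1$,
\begin{align}
\tbar^{(\TV)}(\eps,P)&\le\left\lceil\trel\ln_+\frac{8\Var_\pi(h)}{\eps}\right\rceil\le\left\lceil\trel\ln\frac{2H^2}{\eps}\right\rceil,\label{eq:tv}\\
\tbar^{(R_\alpha)}(\eps,P)&\le\left\lceil\trel\ln\frac{4H^2}{(1-\alpha)\eps}\right\rceil,\label{eq:renyi}\\
\tbar^{(KL)}(\eps,P)&\le\left\lceil\trel\ln\frac{32H^2\ln(e|\X|)}{\eps^2}\right\rceil.\label{eq:kl}
\end{align}
If $|h(x)-h(y)|\le1$ whenever $P(x,y)>0$, then also
\begin{equation}\label{eq:unit}
\tbar^{(\TV)}(\eps,P)\le\left\lceil\trel\ln\frac{4\trel}{\eps}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, $C(t)\le\lambda_*^t\Var_\pi(h)$. Also $\Var_\pi(h)\le H^2/4$. Hence \eqref{eq:main} gives
$$\delta(t)\le8\Var_\pi(h)\,e^{-t/\trel}\le2H^2e^{-t/\trel},$$
which proves \eqref{eq:tv}.

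At the time in \eqref{eq:renyi}, we have $\delta(t)\le(1-\alpha)\eps/2\le1/2$, so $-\ln(1-\delta(t))\le2\delta(t)\le(1-\alpha)\eps$. At the time in \eqref{eq:kl}, we have $\delta(t)\le\eps^2/(16\ln(e|\X|))$, so $\delta(t)\ln|\X|+2\sqrt{\delta(t)}\le\eps$. Both bounds now follow from \eqref{eq:otherdiv}.

Under the last hypothesis,
$$\frac{\Var_\pi(h)}{\trel}\le\langle h,(I-P)h\rangle_\pi=\frac12\sum_{x,y}\pi(x)P(x,y)\big(h(y)-h(x)\big)^2\le\frac12 .$$
Substituting in \eqref{eq:tv} gives \eqref{eq:unit}.
\end{proof}

\begin{remark}
These bounds apply to individual starting states. By Markov's inequality, after $\lceil\trel\ln(2H^2/(\eps\eta))\rceil$ steps we have $\|P^t(x,\cdot)-\pi\|_{\TV}\le\eps$ for all $x$ outside a set of $\pi$-measure at most $\eta$.
\end{remark}

The following examples show the limits of Theorem \ref{thm:spectral}.

\begin{example}[Association cannot be dropped]\label{ex:expander}
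If no two distinct states are comparable, every chain is monotone and $h\equiv0$ is a height function. The lazy walk on a $3$-regular expander has $\trel=O(1)$. Each row of $P^t$ is supported on at most $4^t$ states, so $\TV(P^t,\Pi)\ge1-4^t/|\X|$ and the average mixing time is unbounded.
\end{example}

\begin{example}[The constant and the range of orders]\label{ex:blocks}
Let $\pi$ be uniform on $(\{0,1\}^m)^N$ with $N\geq2$, and let $h$ count the ones. At each step, choose one of the $N$ blocks uniformly and overwrite it with a uniform string. This chain is monotone and reversible, $\pi$ is associated, $\trel=N$, and $\Var_\pi(h)=mN/4$.

First take $m=\lceil2\log_2N\rceil$. The number of blocks not chosen in $t$ steps has mean $s=N(1-1/N)^t$ and variance at most $s$. So $X_0$ and $X_t$ agree on some block with probability at least $1-1/s$. Under $\pi\otimes\pi$, this event has probability at most $N2^{-m}\le1/N$. Thus $\TV(P^t,\Pi)\ge1-1/s-1/N$. Together with \eqref{eq:tv}, this shows that for fixed $\eps$ and $N\to\infty$,
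$$\tbar^{(\TV)}(\eps,P)=(1+o(1))\,\trel\ln\Var_\pi(h).$$
The leading constant in the first bound of \eqref{eq:tv} is therefore optimal.

Next take $N=2$ and $\alpha>1$. The first blocks of $X_0$ and $X_t$ agree with probability at least $2^{-t}$, against $2^{-m}$ under $\pi\otimes\pi$. By data processing,
$$R_\alpha(P^t\|\Pi)\ge\left(m-\frac{\alpha t}{\alpha-1}\right)\ln2 .$$
Hence $\tbar^{(R_\alpha)}(\eps,P)$ grows at least linearly in $H=2m$, although $\trel=2$.
\end{example}

\subsection{Glauber dynamics of monotone spin systems}\label{sec:spin}

For spin systems, association also gives a lower bound. Neither bound makes any assumption on the degrees, the interaction strengths or the marginals.

\begin{theorem}\label{thm:spin}
Let $P$ be the Glauber dynamics of a monotone spin system with $\tau=\tau(\pi)<\infty$ and $v:=\sum_u\Var_\pi(x_u)>0$. Then
$$\frac{n-1}{2}\ln\frac{(1-\eps)v}{25\tau}\;\le\;\tbar^{(\TV)}(\eps,P)\;\le\;\left\lceil n\tau\ln_+\frac{\min\{2\tau v,\;n^2/2\}}{\eps}\right\rceil .$$
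In particular, along any sequence of such systems with $\tau$ bounded and $v\to\infty$, the average mixing time is $\Theta(n\ln v)$ for each fixed $\eps$.
\end{theorem}

\begin{proof}
The distribution $\pi$ is associated by Proposition \ref{prop:assoc}(iii). Applying \eqref{eq:poincare} to $h$ gives $\Var_\pi(h)\le\tau v$, and clearly $\Var_\pi(h)\le n^2/4$. The upper bound follows from \eqref{eq:maincube} and $C(t)\le\Var_\pi(h)e^{-t/(n\tau)}$.

For the lower bound, we use the test statistic $f(x,y)=\|x-y\|_1$. With $g(x,y)=h(x)+h(y)$, the functions
$$g+f=2\sum_u\max\{x_u,y_u\},\qquad g-f=2\sum_u\min\{x_u,y_u\}$$
are increasing. Under $\pi\otimes\pi$, the statistic $f$ has mean $2v$, and its variance is at most $2\tau v$ by Proposition \ref{prop:assoc}(i).

Now condition on the sequence of sites chosen in the first $t$ steps. Both $X_0$ and $X_t$ still have law $\pi$. The pair $(X_0,X_t)$ is an increasing function of $(X_0,\xi_1,\dots,\xi_t)$, so its conditional law is associated. By Proposition \ref{prop:assoc}(i), the conditional variance of $f(X_0,X_t)$ is at most $4\tau v$. Its conditional mean is
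$$2v-2\sum_u\Cov\big(X_0(u),X_t(u)\big)\le2v-2S,\qquad S:=\sum_{u\text{ not chosen}}\Var_\pi(x_u).$$
Here the covariances are conditional. All of them are nonnegative, and $X_t(u)=X_0(u)$ at the sites not chosen.

The random variable $S$ has mean $s:=v(1-1/n)^t$. The events that different sites are not chosen are negatively correlated, and each weight in $S$ is at most $1/4$. Thus $\Var(S)\le s/4$, and $\PP(S<s/2)\le1/s$. For $A=\{f\le2v-s/2\}$, Chebyshev's inequality gives
$$(\pi\otimes\pi)(A)\le\frac{8\tau v}{s^2},\qquad \PP\big((X_0,X_t)\notin A\big)\le\frac1s+\frac{16\tau v}{s^2}.$$
Since $s\le v\le\tau v$, we conclude that
$$\TV(P^t,\Pi)\ge1-\frac{25\tau v}{s^2}\ge1-\frac{25\tau}{v}\,e^{2t/(n-1)}.$$
Rearranging proves the lower bound.
\end{proof}

Averaging over the starting state is essential, even in one dimension.

\begin{example}[The worst starting state]\label{ex:paths}
Let $V$ consist of two copies of $\{1,\dots,m\}$, so that $n=2m$. On each copy, allow only configurations consisting of $j$ ones followed by $m-j$ zeros. Let the copies be independent, with weights $4^j$ on the first and $4^{-j}$ on the second. This is a monotone spin system with
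$$p_u(x)=a\,x_{u-1}+(1-a)\,x_{u+1},\qquad x_0:=1,\quad x_{m+1}:=0,$$
where $a=4/5$ on the first copy and $a=1/5$ on the second.

If each site is updated at rate one, the number of ones in a copy is a walk on an interval with upward rate $a$ and downward rate $1-a$. Such a walk has spectral gap at least $1-2\sqrt{a(1-a)}=1/5$, whatever the length of the interval. Hence $\tau(\pi)\le5$, and the average mixing time is $O(n\ln(n/\eps))$.

Starting from $\mathbf 0$, however, the first copy gains a one with probability at most $1/n$ per step, and under $\pi$ it has at least $m/2$ ones with probability tending to one. Mixing from $\mathbf 0$ therefore takes $\Omega(n^2)$ steps. The second copy gives the same conclusion from $\mathbf 1$.
\end{example}

\subsection{Sampling by least fixed points}\label{sec:sampler}

Fix a monotone spin system with $\pi(\mathbf 0)>0$ and an integer $T\ge1$. Draw independent Glauber updates $(u_i,\xi_i)$, $1\le i\le2T$, and let $F:\{0,1\}^V\to\{0,1\}^V$ be their composition. Since $F$ is increasing, the sequence $\mathbf 0\le F(\mathbf 0)\le F^2(\mathbf 0)\le\cdots$ stabilizes at the least fixed point of $F$. We denote this point by $\ell$; it is the output of the sampler.

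Direct iteration may require $n$ passes through the updates. The next proposition avoids this cost by using the fact that the outcome of each update changes at most once.

\begin{proposition}[Cost]\label{prop:cost}
Let $L=\sum_{i=1}^{2T}(1+|N(u_i)|)$. The point $\ell$ can be computed with at most $L$ evaluations of the functions $p_u$ and $O(n+L)$ other operations. Moreover, $\E L=2T(1+\bar d)$, where $\bar d$ is the average of $|N(u)|$ over $u\in V$.
\end{proposition}

\begin{proof}
Introduce a bit $z_i$ for the outcome of the $i$-th update, and place the indices $1,\dots,2T$ on a circle. For $w\in N(u_i)$, update $i$ reads the bit of the closest preceding update of $w$ on the circle. It reads zero if $w$ is never chosen. Let $G_i(z)$ be the outcome of update $i$ on these inputs. Then $G$ is increasing, and the lists of inputs and readers of all the bits can be built in $O(n+L)$ operations.

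Given a solution of $G(z)=z$, let $x(z)$ assign to each site the bit of its last update, and zero to sites that are never chosen. By induction on $i$, the updates started from $x(z)$ have outcomes $z_i$. Hence $F(x(z))=x(z)$. Conversely, every fixed point of $F$ that vanishes at the unchosen sites equals $x(z)$, where $z$ is its sequence of outcomes and $G(z)=z$. The point $\ell$ is one of these fixed points. Since $z\mapsto x(z)$ is increasing, the least solution of $G(z)=z$ gives $\ell$.

To find that solution, start with $z=0$ and put all the indices in a queue. Repeatedly remove an index $i$. If $z_i=0$ and $G_i(z)=1$, set $z_i=1$ and add all the readers of $z_i$ to the queue. Because $G$ is increasing, two properties are preserved throughout: $z\le G(z)$, and $z$ lies below every solution. When the queue is empty, every zero bit has been checked since its inputs last changed, so $G(z)\le z$. Thus the final $z$ is the least solution.

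Each bit changes at most once, so index $i$ enters the queue at most $1+|N(u_i)|$ times.
\end{proof}

For the Ising and hard-core models, $p_u$ is a function of a weighted sum of its inputs. Maintaining this sum for each update makes every evaluation a constant number of arithmetic operations. The expected total cost is then $O(n+T(1+\bar d))$, with no restriction on the maximum degree.

We now bound the error. The monotone path in (ii) is used only in the analysis; the sampler never simulates a tilted system.

\begin{theorem}[Law of the least fixed point]\label{thm:sampler}
Let $\mu$ be the law of $\ell$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|\mu-\pi\|_{\TV}\le\chi^2(P^T\|\Pi)$.
\item Consider a monotone path with $\tau^*:=\max_k\tau(\pi_k)<\infty$, and let $C_k$ be the autocovariance of $h$ for the stationary Glauber dynamics of $\pi_k$. Then
$$\|\mu-\pi\|_{\TV}\le6W\max_{1\le k\le K}C_k(T)\le\frac32\,n^2W\exp\left(-\frac{T}{n\tau^*}\right).$$
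In particular, the error is at most $\eps$ if $T\ge n\tau^*\ln(2n^2W/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i): The map $F$ preserves $\X$ and $\mathbf 0\in\X$, so $\ell\in\X$. For $x\in\X$,
$$\mu(x)\le\PP(F(x)=x)=P^{2T}(x,x).$$
By reversibility and the Cauchy--Schwarz inequality,
$$P^{2T}(x,x)=\pi(x)\sum_y\frac{P^T(x,y)^2}{\pi(y)}\ge\pi(x).$$
Therefore
$$\|\mu-\pi\|_{\TV}=\sum_x\big(\mu(x)-\pi(x)\big)_+\le\sum_x\big(P^{2T}(x,x)-\pi(x)\big)=\chi^2(P^T\|\Pi).$$

Item (ii): Split the updates into a first and a second block of $T$ updates each. Let $A_k$ and $B_k$ be the maps obtained from these two blocks by using $p^{\theta^k}$ in place of $p$. The same sites and uniform variables are used for every $k$. Then $F=B_K\circ A_K$. Since $p_u^{\theta^k}\le p_u$ and all updates are increasing, induction over the updates gives
\begin{equation}\label{eq:dominate}
B_k\circ A_k(x)\le F(x)\qquad\text{for all }x\in\{0,1\}^V\text{ and all }k.
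\end{equation}

For $1\le k\le K$, let $U_k,U_k'\sim\pi_k$, all independent of one another and of the updates. Define
$$a_k:=A_k(U_k),\qquad b_k:=B_k(U_k'),\qquad b_0:=\mathbf 0.$$
Both $a_k$ and $b_k$ have law $\pi_k$. The variables $a_k$ are functions of the first block and the $U_j$, while the variables $b_k$ are functions of the second block and the $U_j'$.

Let $\delta_k$ be the quantity $\delta(T)$ of Definition \ref{def:monotone} for the dynamics of $\pi_k$. That dynamics is irreducible on the support of $\pi_k$, so $\pi_k$ is associated by Proposition \ref{prop:assoc}(iii). Hence $\delta_k\le2C_k(T)$ by \eqref{eq:maincube}.

The variables $b_{k-1}$ and $U_k$ and the first block are independent, and the law of $b_{k-1}$ is at most $w_k\pi_k$ by \eqref{eq:pathfacts}. It follows that
$$\PP\big(A_k(b_{k-1})\ne a_k\big)\le w_k\delta_k .$$
Likewise, $a_k$, $U_k'$ and the second block are independent, and so are $b_K$, $U_K$ and the first block. Hence
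$$\PP\big(B_k(a_k)\ne b_k\big)=\delta_k,\qquad \PP\big(A_K(b_K)\ne a_K\big)=\delta_K .$$
Since $W\ge K\ge1$, a union bound shows that, outside an event of probability at most $3W\max_k\delta_k$,
\begin{equation}\label{eq:good}
B_k\circ A_k(b_{k-1})=b_k\quad(1\le k\le K),\qquad F(b_K)=b_K .
\end{equation}

Suppose that \eqref{eq:good} holds. Then $b_K$ is a fixed point of $F$, so $\ell\le b_K$. In the other direction, $b_0\le\ell$. If $b_{k-1}\le\ell$, then \eqref{eq:dominate} gives
$$b_k=B_k\circ A_k(b_{k-1})\le F(b_{k-1})\le F(\ell)=\ell .$$
By induction $b_K\le\ell$, and so $\ell=b_K$. Because $b_K$ has law $\pi$,
$$\|\mu-\pi\|_{\TV}\le\PP(\ell\ne b_K)\le3W\max_k\delta_k\le6W\max_kC_k(T).$$
Finally, $C_k(T)\le(n^2/4)\exp(-T/(n\tau^*))$.
\end{proof}

The two most natural paths give the following statement.

\begin{corollary}[Fields and pinnings]\label{cor:paths}
The law of $\ell$ is within $\eps$ of $\pi$ in total variation in each of the following cases.
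\begin{enumerate}[label=(\roman*)]
\item We have $\tau(\pi^{s\mathbf 1})\le\tau^*$ for all $s\in(0,1]$, and
$$T\ge n\tau^*\ln\frac{4n^2\log_2(2/\pi(\mathbf 0))}{\eps}.$$
\item For some numbering $1,\dots,n$ of the sites, the distributions $\pi_k=\pi(\,\cdot\mid x_{k+1}=\dots=x_n=0)$ satisfy $\tau(\pi_k)\le\tau^*$ and $\pi_k(x_k=0)\ge b$ for all $1\le k\le n$, and
$$T\ge n\tau^*\ln\frac{2n^3}{b\,\eps}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), the function $s\mapsto Z(s\mathbf 1)$ is continuous and increases from $\pi(\mathbf 0)$ to $1$. We can therefore choose a path with $w_k\le2$ and $K\le\log_2(2/\pi(\mathbf 0))$, so that $W\le2\log_2(2/\pi(\mathbf 0))$. For (ii), let $\theta^k$ be the indicator of $\{1,\dots,k\}$. Then $w_k=1/\pi_k(x_k=0)$, so $W\le n/b$. In both cases, apply Theorem \ref{thm:sampler}(ii).
\end{proof}

\begin{example}[The sampler can be polynomially faster than the dynamics]\label{ex:separation}
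In Example \ref{ex:paths}, number the sites from left to right, one copy after the other. Each $\pi_k$ is a system of the same kind on shorter intervals, so $\tau(\pi_k)\le5$. Releasing a site multiplies the partition function by at most $5$, so $\pi_k(x_k=0)\ge1/5$. By Corollary \ref{cor:paths}(ii) and Proposition \ref{prop:cost}, the sampler runs in time $O(n\ln(n/\eps))$. The dynamics needs $\Omega(n^2)$ steps from either extreme state, and hence so does coupling from the past.
\end{example}

\begin{example}[The bipartite hard-core model]
Consider the hard-core model with fugacity $\lambda>0$ on a bipartite graph with sides $V_1,V_2$ and edge set $E$. Let $x_u=1$ mean that $u$ is occupied if $u\in V_1$, and that $u$ is vacant if $u\in V_2$. Then
$$p_u(x)=\frac{\lambda}{1+\lambda}\prod_{w\sim u}x_w\quad(u\in V_1),\qquad
p_u(x)=1-\frac{\lambda}{1+\lambda}\prod_{w\sim u}(1-x_w)\quad(u\in V_2),$$
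and both functions are increasing. Number the sites of $V_2$ first. Each $\pi_k$ in Corollary \ref{cor:paths}(ii) is then the hard-core model on the subgraph induced by the first $k$ sites, and $\pi_k(x_k=0)\ge\min\{1,\lambda\}/(1+\lambda)$.

Suppose that \eqref{eq:poincare} holds with constant $\tau^*$ for all induced subgraphs. Then an $\eps$-approximate sample can be produced in expected time
$$O\left((n+|E|)\,\tau^*\ln\frac{n(\lambda+\lambda^{-1})}{\eps}\right).$$
Thus a spectral gap estimate for a class of bipartite graphs closed under vertex deletion becomes a sampling bound with only a logarithmic loss.
\end{example}

\begin{remark}
Three questions are not settled here. We do not prove cutoff: when $\tau$ is bounded and $v\to\infty$, the two bounds of Theorem \ref{thm:spin} differ by a factor asymptotic to $2\tau$. The sharpness example for the leading constant uses block updates, so the best constant for single-site dynamics may be smaller. Finally, Theorem \ref{thm:spectral} uses the spectral gap of $\pi$ alone, whereas Theorem \ref{thm:sampler} needs either control of the whole spectrum or estimates along a path. We do not know whether some other algorithm achieves the same cost from the gap of $\pi$ alone.
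\end{remark}

\end{document}
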